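# A SHORT PROOF OF THE GEMAN–HWANG CONSISTENCY THEOREM FOR SIEVES

Claude

*Autonomous unpublished manuscript*

The main theorem of Geman and Hwang (1982) gives conditions under which maximum likelihood over a growing family of parameter sets is strongly consistent. Maximizers must exist, the family must approximate and identify the true parameter in entropy, and a series built from finite covers must converge. We prove the theorem, with its hypotheses unchanged, from one expectation and one two-sided inequality. The probabilistic estimate is still Chernoff's. The saving comes from counting all exceptional events at once and from grouping the estimators by sieve size instead of sample size. We then give an example in which the count is exact. Finally, under the same hypotheses, we allow the data to choose among the sieve sizes already reached, provided the chosen size tends to infinity.

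**1. Introduction.** A likelihood with too many candidates at its disposal will reproduce the sample instead of the law behind it. Suppose, for instance, that we observe iid pairs $(u_i,y_i)$, with $u_i$ uniform on $[0,1]$ and $y_i\in\{0,1\}$, and wish to estimate $\alpha_0(u)=P(y=1\mid u)$. The likelihood

$$\prod_{i=1}^n \alpha(u_i)^{y_i}\{1-\alpha(u_i)\}^{1-y_i}$$

is maximized by every $\alpha$ with $\alpha(u_i)=y_i$, whatever its values elsewhere. If only step functions on $m$ equal intervals are admitted, the maximizer becomes a local average, and one can hope to recover $\alpha_0$ by letting $m=m_n$ grow with $n$. This is an instance of the method of sieves of Grenander (1981).

How fast may $m_n$ grow? Geman and Hwang (1982) state two general theorems. The first, which they neither prove nor use, concerns an unspecified slow rate. The second gives an explicit criterion and underlies all three of their applications. That second theorem is our subject, and it appears below as Theorem 1.

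Section 2 fixes the notation, and Section 3 contains the theorem and its proof. The original proof is not long, and the improvement is one of economy: we use fewer steps and fewer auxiliary constructions, but no new probabilistic principle. The remaining sections are not needed for the proof. Section 4 gives two examples that delimit the theorem, and Section 5 treats a sieve size selected from the data.

The closest earlier argument is that of Geman and Hwang themselves, and we know of no simpler published proof of their statement. From it we keep the comparison of an upper envelope of likelihoods with the likelihood of one good point of the sieve. Such envelopes go back to Wald (1949). Bounding an indicator by a power is the device of Chernoff (1952), and taking the expectation of a count is the usual proof of the first Borel–Cantelli lemma. Walker (2004) makes related use of square roots of likelihood ratios, summed over a cover, in a Bayesian setting. Much of the later theory works with empirical processes and seeks Hellinger consistency or rates of convergence; see van de Geer (1993), Shen and Wong (1994), Wong and Shen (1995), Birgé and Massart (1998), Kaji (2026), and the survey of Chen (2007). Those results have different hypotheses, and none is used here.

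**2. Definitions and notation.** Let $(A,d)$ be a metric space. To each $\alpha\in A$ belongs a probability density $f(\cdot,\alpha)$ with respect to a $\sigma$-finite measure $dx$. The observations $x_1,x_2,\dots$ are iid with density $f(\cdot,\alpha_0)$, and $P$ and $E$ refer to their completed joint law. A sieve is any sequence of sets $S_m\subseteq A$.

(a) For $\mathcal O\subseteq A$, put $f(x,\mathcal O)=\sup_{\alpha\in\mathcal O}f(x,\alpha)$.

(b) The likelihood is $L_n(\alpha)=\prod_{i\le n}f(x_i,\alpha)$, and $M_m^n$ is the set of its maximizers over $S_m$.

(c) The entropy is $h(\alpha)=E\ln f(x_1,\alpha)$, written $H(\alpha_0,\alpha)$ by Geman and Hwang. As their hypotheses require, it is taken to exist, possibly infinite, at $\alpha_0$ and on the sieve. The inequality $\ln u\le u-1$, with $u=f(x_1,\alpha)/f(x_1,\alpha_0)$, gives the standard bound $h(\alpha)\le h(\alpha_0)$.

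(d) For nonempty sets $T_m\subseteq A$, we write $T_m\to\alpha_0$ if $\sup_{\beta\in T_m}d(\beta,\alpha_0)\to0$. Equivalently, every sequence $\beta_m\in T_m$ converges to $\alpha_0$.

(e) In $[0,\infty]$ we take $u^0=1$ and $0\cdot\infty=0$.

**3. General result.** Two conditions are placed on the sieve.

CONDITION C1. Each $M_m^n$ is nonempty with probability one.

CONDITION C2. (a) Every sequence $\beta_m\in S_m$ with $h(\beta_m)\to h(\alpha_0)$ converges to $\alpha_0$. (b) At least one such sequence exists. We fix one and call it $\alpha_m$.

If $h(\alpha_0)=-\infty$, then $h=-\infty$ throughout the sieve, so C2(a) gives $S_m\to\alpha_0$ and consistency is automatic. Otherwise $h(\alpha_m)>-\infty$ for all large $m$. Ignoring finitely many $m$, we may therefore suppose that $f(x_1,\alpha_m)>0$ a.s., so that the ratios below are defined.

For $\delta>0$, let

$$D_m=\{\alpha\in S_m: h(\alpha)\le h(\alpha_m)-\delta\}.$$

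For subsets $\mathcal O_1^m,\dots,\mathcal O_{\ell_m}^m$ of $S_m$ with measurable envelopes, let

$$r_k^m(x)=\frac{f(x,\mathcal O_k^m)}{f(x,\alpha_m)},\qquad \rho_m=\max_k\,\inf_{t\ge0}E\{r_k^m(x_1)^t\}.$$

THEOREM 1 (Geman and Hwang, 1982, Theorem 2). *Let C1 and C2 hold, and let $m_n\to\infty$. Suppose that, for every $\delta>0$, the sets $\mathcal O_k^m$ can be chosen so that*

(i) *$\mathcal O_1^m,\dots,\mathcal O_{\ell_m}^m$ cover $D_m$;*

(ii) *every $f(\cdot,\mathcal O_k^m)$ is measurable;*

(iii) *$\sum_n \ell_{m_n}\rho_{m_n}^{\,n}<\infty$.*

*Then $M_{m_n}^n\to\alpha_0$ almost surely.*

REMARK 1. The original proof has two halves. One passes through a chain of inclusions, a union bound, Markov's inequality with an exponent for each set, and the Borel–Cantelli lemma. Display (3.1) below merges these steps. The other half proves that the entropy converges uniformly over $M_{m_n}^n$, changes to the bounded metric $d/(1+d)$, picks nearly farthest points, and lets a second tolerance tend to zero. Here the sets $T_m$ and display (3.2) take the place of these constructions.

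REMARK 2. Grouping by $m$ also disposes of two small points. Condition C2(a) concerns sequences with exactly one term in each $S_m$. The original proof applies it to a sequence in $S_{m_n}$, which calls for a further argument when $m_n$ repeats or skips values. That proof also subtracts $h(\alpha_0)$, which may be $+\infty$. Below, C2(a) is used as stated and $h(\alpha_0)$ is never subtracted.

PROOF OF THEOREM 1. Given $\delta$, let $N$ be the number of pairs $(n,k)$ for which $\prod_{i\le n}r_k^{m_n}(x_i)\ge1$. Since $\inf_{t\ge0}u^t$ is the indicator of $u\ge1$, independence gives

$$EN=\sum_{n,k}E\,\inf_{t\ge0}\prod_{i\le n}r_k^{m_n}(x_i)^t\;\le\;\sum_n\ell_{m_n}\rho_{m_n}^{\,n}<\infty.\tag{3.1}$$

Thus almost every sample sequence has $N<\infty$ for all rational $\delta>0$. Fix such a sample sequence, and put

$$T_m=\{\alpha_m\}\cup\bigcup_{n:\,m_n=m}M_m^n .$$

If $m_n=m$, a point $\beta\in M_m^n\cap D_m$ lies in some $\mathcal O_k^m$ and has $L_n(\beta)\ge L_n(\alpha_m)$, so $N$ counts the pair $(n,k)$. Hence $T_m\setminus\{\alpha_m\}$ meets $D_m$ for only finitely many $m$. Every sequence $\beta_m\in T_m$ therefore satisfies, for each rational $\delta>0$,

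$$h(\alpha_m)-\delta\le h(\beta_m)\le h(\alpha_0)\qquad\text{for all large }m,\tag{3.2}$$

and so converges to $\alpha_0$ by C2. That is, $T_m\to\alpha_0$. Since $M_{m_n}^n\subseteq T_{m_n}$, the theorem follows. □

**4. Two examples.** The first example shows that nothing need be lost in (3.1), and that the series in (iii) can mark the exact boundary of consistency.

Let $dx$ be fair coin tossing measure on $\{0,1\}^{\mathbb N}$, with coordinate functions $\xi_1,\xi_2,\dots$. The parameters are densities, $d$ is the $L_1$ distance, and $\alpha_0\equiv1$. Given positive integers $\ell_m$, choose disjoint sets $I_m\subset\mathbb N$ with $\ell_m$ elements, and let

$$S_m=\{\alpha_0\}\cup\{2\xi_j:j\in I_m\},\qquad m_n=n.$$

Each $2\xi_j$ has entropy $-\infty$ and lies at distance $1$ from $\alpha_0$. So C1 and C2 hold with $\alpha_m=\alpha_0$, and $D_m=S_m\setminus\{\alpha_0\}$. Cover $D_m$ by its $\ell_m$ singletons. Since $E\{(2\xi_j(x_1))^t\}=2^{t-1}$ for $t>0$, we have $\rho_m=1/2$.

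PROPOSITION 1. *For this sieve, $EN=\sum_n\ell_n2^{-n}$. The probability that $M_n^n\to\alpha_0$ is one if this series converges, and zero if it diverges.*

PROOF. For $j\in I_n$, the likelihood $L_n(2\xi_j)$ equals $2^n$ on the event $\xi_j(x_1)=\dots=\xi_j(x_n)=1$, and vanishes otherwise. This event has probability $2^{-n}$, and $N$ is the number of such events that occur. Consistency holds exactly when $N<\infty$, which is almost sure if the series converges. The events involve distinct coordinates, so they are independent. If the series diverges, the second Borel–Cantelli lemma gives $N=\infty$ a.s. □

The second example concerns the approximate maximizers

$$M_m^n(q)=\Big\{\alpha\in S_m:L_n(\alpha)\ge q\sup_{\beta\in S_m}L_n(\beta)\Big\},\qquad 0<q<1.$$

Geman and Hwang remark, without details, that their theorem can be reformulated for these sets. The proof above supplies such a reformulation. Count the products that are at least $q$, whose indicator is $\inf_{t\ge0}(u/q)^t$, and build $T_m$ from the sets $M_m^n(q)$. We obtain $M_{m_n}^n(q)\to\alpha_0$ a.s., provided (iii) is replaced by

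$$\sum_{n,k}\inf_{t\ge0}\,q^{-t}\big[E\{r_k^{m_n}(x_1)^t\}\big]^n<\infty .$$

This condition holds whenever (iii) holds with the infimum in $\rho_m$ restricted to a fixed bounded interval of $t$. Some change in (iii) is necessary.

PROPOSITION 2. *There is a sieve that satisfies the hypotheses of Theorem 1 with $m_n=n$, but for which, almost surely, $M_n^n(q)\not\to\alpha_0$ for every $q\in(0,1)$.*

PROOF. Use Lebesgue measure on $[0,2)$, the $L_1$ distance, and $\alpha_0=1_{[0,1)}$. Put $c_m=\exp(-1/m^2)$. Let $S_m$ consist of $\alpha_0$ and the densities

$$c_m1_B+(1-c_m/2)1_{[1,2)},$$

where $B\subset[0,1)$ is a finite union of intervals $[a,b)$ and has measure $1/2$. These densities have entropy $-\infty$ and lie at distance $2-c_m>1$ from $\alpha_0$. Also $M_m^n=\{\alpha_0\}$ a.s., so C1 and C2 hold with $\alpha_m=\alpha_0$.

Cover $D_m=S_m\setminus\{\alpha_0\}$ by itself. Its envelope equals $c_m<1$ on $[0,1)$, so $\rho_m=0$ and (iii) holds. However, $B$ may be chosen to contain $x_1,\dots,x_n$. The corresponding member of $S_n$ has likelihood $e^{-1/n}$, while the maximum is $1$. It therefore belongs to $M_n^n(q)$ for all large $n$. □

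**5. A sieve size chosen from the data.** Geman and Hwang draw attention to the problem of selecting the sieve size from the sample. Because the sets $T_m$ are indexed by sieve size alone, enlarging them gives a partial answer. Let $J$ be the set of values taken by $\{m_n\}$. For $m\in J$, let $\nu_m$ be the first $n$ with $m_n=m$.

THEOREM 2. *Assume the hypotheses of Theorem 1, with* (iii) *weakened to convergence of its subseries*

$$\sum_{m\in J}\ell_m\rho_m^{\,\nu_m}.\tag{5.1}$$

*Then, almost surely, $M_{j_n}^n\to\alpha_0$ simultaneously for all sequences $j_n\to\infty$ with $j_n\in\{m_1,\dots,m_n\}$.*

REMARK. The sequence $j_n$ may depend on the observations in any way. Whether a particular rule, such as cross-validation, produces $j_n\to\infty$ is a separate question which we do not address.

PROOF OF THEOREM 2. We need a form of the maximal inequality of Ville (1939), and include its standard proof. Fix $m\in J$ and $k$, and write $r=r_k^m$ and $R_n=\prod_{i\le n}r(x_i)$. The claim is that

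$$P(R_n\ge1\text{ for some }n\ge\nu_m)\le\rho_m^{\,\nu_m}.\tag{5.2}$$

Take $t\ge0$ with $\phi=E\{r(x_1)^t\}\le1$. Only such $t$ matter in the definition of $\rho_m$, since $t=0$ gives $\phi=1$. If $\phi=0$, then $r(x_1)=0$ a.s. and the claim is clear. Otherwise let $Q$ be the law under which the $x_i$ are iid with density $r^tf(\cdot,\alpha_0)/\phi$. Let $G_n$ be the event that $n$ is the first index, from $\nu_m$ on, with $R_n\ge1$. Then

$$P(G_n)\le E(R_n^t1_{G_n})=\phi^nQ(G_n)\le\phi^{\nu_m}Q(G_n).$$

The $G_n$ are disjoint. Summing over $n$ and taking the infimum over $t$ proves (5.2).

Now let $N$ count the pairs $(m,k)$ for which the event in (5.2) occurs. Its expectation is at most (5.1), so almost surely $N<\infty$ for all rational $\delta>0$. Put

$$T_m=\{\alpha_m\}\cup\bigcup_{n\ge\nu_m}M_m^n\quad(m\in J),\qquad T_m=\{\alpha_m\}\quad(m\notin J).$$

As before, a point of $(T_m\setminus\{\alpha_m\})\cap D_m$ produces a counted pair $(m,k)$. So (3.2) holds for every sequence $\beta_m\in T_m$, and $T_m\to\alpha_0$ by C2. Finally, $j_n\in\{m_1,\dots,m_n\}$ implies $\nu_{j_n}\le n$, and hence $M_{j_n}^n\subseteq T_{j_n}$. □
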